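\documentclass[11pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{A}
\theoremstyle{remark}
\newtheorem{observation}{Observation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\widehat{\mathbb{E}}}
\newcommand{\Ec}{\widehat{\mathbb{E}}^{\circ}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Outlier-robust Support Recovery of a Sparse Linear Model:\\ Optimal Signal Strength and a Quartic Sample Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study recovery of the support of a $k$-sparse regression vector in $\R^p$. The predictors are Gaussian with unknown covariance, and an adversary replaces a constant fraction $\epsilon$ of the $n$ samples. For a well-conditioned covariance, we give a polynomial-time algorithm that needs $O(k^2\log p)$ samples and coefficients of order $\sigma(\epsilon+\sqrt{\log p/n})$, where $\sigma$ is the noise level. No estimator, efficient or not, succeeds at a smaller order. Under the restricted conditions customary for the lasso, the number of samples changes. We show that $O(k^4\log^4p)$ samples suffice, and that low-degree tests need $k^{4-o(1)}$. The lower bound holds without noise, for every fixed $\epsilon>0$, and under both mutual incoherence and restricted isometry.
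\end{abstract}

\section{Introduction}

On clean data, the lasso selects the correct variables from $O(k\log p)$ samples under mutual incoherence \cite{Wa}. One would like a comparable theory when predictors and responses can both be corrupted. The efficient method of Chen, Caramanis and Mannor \cite{CCM} tolerates a fraction of outliers that vanishes as $k$ grows. Barik and Honorio \cite{BH} propose an invex relaxation under the lasso's own assumptions. They state a guarantee with order $k^3\log^2p$ clean samples, but no bound on the running time.

Efficient algorithms for a constant fraction of outliers have concentrated on $\ell_2$ error \cite{BDLS,LSLC,SF,LN}. For an unknown covariance of bounded condition number, they reach error $O(\sigma\sqrt\epsilon)$ with about $k^2$ samples. Liu and Novikov \cite{LN} reach $O(\sigma\epsilon^{1-1/(2t)})$ with about $k^{2t}$ samples, for fixed $t$. They also show that statistical query algorithms need about $k^4$ samples to beat $\sigma\sqrt\epsilon$. There is evidence that $k^2$ samples are needed even for identity covariance \cite{BB,LN}. Recent work treats tradeoffs in dense robust regression \cite{ABCS} and $\ell_\infty$ recovery without outliers \cite{CLTZ}. Three observations take us beyond these results.

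\begin{observation}
Support recovery asks for accuracy in each coordinate, so barriers for $\ell_2$ error need not apply. The error in one coordinate can be made a product of two $\ell_2$ errors, each of order $\sqrt\epsilon$.
\end{observation}

\begin{observation}
The covariance of two Gaussians can be read from the mean of the product of their sines. Outliers move this bounded statistic by $O(\epsilon)$, with no logarithmic loss.
\end{observation}

\begin{observation}
Outliers are usually found by searching for sparse directions of excessive variance. Weak correlations that are harmless to the lasso can hide such a direction.
\end{observation}

\paragraph{Contributions.}
\begin{enumerate}
\item For a well-conditioned unknown covariance, we recover the signed support in polynomial time from $O(k^2\log p)$ samples at the minimax signal strength (Theorems \ref{thm:opt} and \ref{thm:it}). Thresholding earlier estimators requires strength $\sigma\sqrt\epsilon$ with a comparable number of samples. With $\mathrm{poly}(k/\epsilon)\log p$ samples we also obtain $\ell_\infty$ error $O(\sigma\epsilon)$ for every sparse vector.
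\item Under mutual incoherence or a restricted eigenvalue condition, we give a polynomial-time estimator that uses $O(k^4\log^4p)$ samples (Theorem \ref{thm:res}). The covariance may be singular and may have a large norm.
\item We prove that both exponents are optimal for low-degree tests (Theorem \ref{thm:ld}). Unlike the quartic bound of \cite{LN}, ours concerns exact recovery from noiseless data. It is evidence that no efficient algorithm attains the cubic sample size of \cite{BH} under the design assumptions of that paper.
\end{enumerate}

\section{Data generative process}

\paragraph{Clean model.} For $i=1,\dots,n$, independently,
\[
y_i^\circ=\ip{X_i^\circ}{\theta^*}+e_i,\qquad X_i^\circ\sim N(0,\Sigma).
\]
The noise $e_i$ is an independent centered Gaussian of variance at most $\sigma^2$. The covariance is unknown and scaled so that $\Sigma_{jj}\le2$. The support $S$ of $\theta^*$ has at most $k$ elements.

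\paragraph{Outlier model.} An adversary inspects everything and replaces at most $\epsilon n$ pairs arbitrarily. We observe the resulting pairs $(X_i,y_i)$. The set of unchanged indices is $G$. In contrast to \cite{BH}, outliers need not have a larger loss than clean samples.

We write $\En$ and $\Ec$ for averages over the observed and the clean sample. Population moments refer to the clean model. Put
\[
\|u\|_\Sigma^2=u^T\Sigma u,\qquad \theta_{\min}=\min_{j\in S}|\theta^*_j|,\qquad K=\sqrt{n/\log p},\qquad \tau=\epsilon+1/K.
\]
``With high probability'' means with probability $1-O(1/p)$ over the clean sample, simultaneously for all adversaries. As is customary, we suppress numerical precision in convex programs.

\section{Convex relaxations}\label{sec:convex}

We first weight the samples using only their predictors, as in \cite{PJL,SF,LN}. For $w\in[0,1]^n$ let $\Sigma_w=\frac1n\sum_iw_iX_iX_i^T$. Both constructions below satisfy
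\begin{equation}\label{eq:mass}
\textstyle\sum_{i\in G}w_i\ge(1-2\epsilon)n.
\end{equation}

\begin{lemma}\label{lem:sdp}
If $\Sigma\preceq I$ and $n\ge C\log p$, then with high probability a semidefinite program finds $w$ satisfying \eqref{eq:mass} and $u^T\Sigma_wu\le\|u\|_2^2+C\|u\|_1^2/K$ for all $u$.
\end{lemma}
\begin{proof}
Find $w$ and a symmetric matrix $F$ with $\sum_iw_i\ge(1-\epsilon)n$, $\max_{j,l}|F_{jl}|\le C/K$ and $\Sigma_w\preceq I+F$. Every solution has the stated properties. By Lemma \ref{lem:basic}(a), $w=1_G$ and $F=\Ec XX^T-\Sigma$ are feasible.
\end{proof}

For general $\Sigma$ we compare fourth moments with second moments. This follows the certifiable hypercontractivity approach of \cite{KSS,ZJS}, with an $\ell_1$ constraint as in \cite{DKKPP,LN}. Let $\mathcal U$ be the set of symmetric $4$-tensors that have entrywise $\ell_1$ norm at most one and are positive semidefinite as $p^2\times p^2$ matrices. For $U\in\mathcal U$ define the seminorm $|M|_U=\ip{U}{M\otimes M}^{1/2}$ and the scores $q_i=|X_iX_i^T|_U^2$. Let $\delta=C\log^2p/\sqrt n$.

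Start from $w_i=1$. While some $U\in\mathcal U$ satisfies
\begin{equation}\label{eq:test}
\textstyle\frac1n\sum_iw_iq_i>100\,(|\Sigma_w|_U^2+\delta),
\end{equation}
multiply each positive $w_i$ by $1-q_i/\max_{l:w_l>0}q_l$. The search for $U$ is a semidefinite program. Each round sets a weight to zero, so there are at most $n$ rounds.

\begin{lemma}\label{lem:filter}
If $\epsilon\le1/400$ and $\delta\le1$, then with high probability the final weights satisfy \eqref{eq:mass} and $u^T\Sigma_wu\le2\|u\|_\Sigma^2+3\sqrt\delta\,\|u\|_1^2$ for all $u$.
\end{lemma}

Given either set of weights, our initial estimate is
\begin{equation}\label{eq:lad}
\theta_0\in\arg\min_\theta\ \frac1n\sum_iw_i|y_i-\ip{X_i}{\theta}|+\lambda\|\theta\|_1 .
\end{equation}

\section{Estimation and support recovery}

Formal statements and the remaining proofs are in Appendices \ref{app:A} and \ref{app:B}. Fix $\alpha,\kappa\in(0,1]$. In the upper bounds, all constants depend only on these two numbers. The first two assumptions are those of \cite{Wa,BH}.

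\begin{assumption}$\Sigma_{SS}\succeq\alpha I$.\end{assumption}
\begin{assumption}$\|\Sigma_{SS}^{-1}\Sigma_{Sj}\|_1\le1-\kappa$ for all $j\notin S$.\end{assumption}
\begin{assumption}$\alpha I\preceq\Sigma\preceq I$.\end{assumption}

\begin{theorem}[Informal]\label{thm:opt}
Assume A3 and let $\epsilon$ be below a small constant. If $n\gtrsim k^2\log p$ and $\theta_{\min}\gtrsim\sigma(\epsilon+\sqrt{\log p/n})$, the signed support can be found in polynomial time. If $n\gtrsim(k^2\epsilon^{-2}+\epsilon^{-4})\log p$, then $\ell_\infty$ error $O(\sigma\epsilon)$ is attainable in polynomial time for any $\theta_{\min}$.
\end{theorem}

Our second theorem needs only the inequality
\begin{equation}\label{eq:RE}
\|u_S\|_1\le\sqrt{k/\alpha}\,\|u\|_\Sigma+(1-\kappa)\|u_{S^c}\|_1\qquad\text{for all }u.
\end{equation}
It follows from A3. It also follows, with $\kappa=2/3$, from the restricted eigenvalue condition that $\|u\|_\Sigma^2\ge\alpha\|u_S\|_2^2$ whenever $\|u_{S^c}\|_1\le3\|u_S\|_1$. Finally, A1 and A2 imply it, as in \cite{vGB}. Indeed, $v=u_S+\Sigma_{SS}^{-1}\Sigma_{SS^c}u_{S^c}$ satisfies $\alpha\|v\|_2^2\le\|u\|_\Sigma^2$ by the Schur complement formula, and $\|u_S-v\|_1\le(1-\kappa)\|u_{S^c}\|_1$.

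\begin{theorem}[Informal]\label{thm:res}
Assume \eqref{eq:RE} and let $\epsilon$ be below a small constant. If $n\gtrsim k^4\log^4p$, then $\|\theta_0-\theta^*\|_\Sigma=O(\sigma)$, and thresholding $\theta_0$ gives the signed support when $\theta_{\min}\gtrsim\sigma\sqrt k$. Without noise, $\theta_0=\theta^*$. Under A3, $n\gtrsim k^2\log p$ suffices.
\end{theorem}

In the rest of this section we build the estimator of Theorem \ref{thm:opt} from $\theta_0$. We assume A3, $\epsilon\le c$ and $n\ge Ck^2\log p$, and rescale so that $\sigma=1$. The lemmas hold together with high probability.

\subsection{Bounded statistics}

Let $Z=(X^\circ,e)\in\R^{p+1}$. On clean data, every linear form $\ell$ in $(X,y)$ equals $\ip mZ$ for a coefficient vector $m$. Call $\ell$ \emph{admissible} if $\|m\|_2\le B$ and $\|m\|_0\le B'K$. Here $B=100/\alpha$, and $B'=B'(\alpha)$ is large enough for the sparsity bounds below. Define
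\[
c(\ell)=\En\cos\ell,\qquad g(\ell)=\frac{\En[wX\sin\ell]}{c(\ell)},\qquad \widehat C(\ell,\ell')=\frac{\En[\sin\ell\sin\ell']}{c(\ell)c(\ell')},
\]
with $w$ from Lemma \ref{lem:sdp}. For the analysis put $\Delta(\ell,\ell')=(\Ec-\E)\sin\ell\sin\ell'$.

\begin{lemma}\label{lem:oracle}
For all admissible $\ell,\ell'$ and all sets $E$ with $|E|\le B'K$, writing $a=\Cov(\ell,\ell')$,
\begin{align}
\|(g(\ell)-\Cov(X,\ell))_E\|_2+|2\log c(\ell)+\Var\ell|&\le C\sqrt\tau,\label{eq:grad}\\
|\widehat C(\ell,\ell')-a|&\le C\big(\epsilon+\sqrt\tau|a|+|a|^3+|\Delta(\ell,\ell')|\big).\label{eq:cov}
\end{align}
\end{lemma}

Thus $g$ supplies gradients with error $O(\sqrt\tau)$, while $\widehat C$ estimates small covariances much more accurately. Iterative hard thresholding \cite{JTK} with these gradients improves $\theta_0$. Let $k'=\lceil k(1+4/\alpha^2)\rceil$.

\begin{lemma}\label{lem:iht}
We can compute a $k'$-sparse $\theta_1$ with $\|\theta_1-\theta^*\|_2\le C_0\sqrt\tau$.
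\end{lemma}

\subsection{Scores for a candidate support}

For a set $T$, let $\gamma^T$ be the population least squares vector supported on $T$. Write
\[
r_T=y-\ip{\gamma^T}X,\qquad \mathcal E(T)=\|\gamma^T-\theta^*\|_\Sigma^2,\qquad
d_j=\begin{cases}\gamma^T_j&j\in T,\\ \Cov(X_j,r_T)&j\notin T.\end{cases}
\]
Here $X_j$ denotes the $j$th coordinate of a generic predictor. Fix an integer $L$ with $(1-\alpha/2)^L\le\alpha/400$.

\begin{lemma}\label{lem:score}
For every $T$ with $\mathcal E(T)\le4C_0^2\tau$ and $|T\triangle S|\le(2L+1)K$, we can compute scores $\hat d_j$ such that
\[
\|(\hat d-d)_E\|_2^2\le C_2\tau^2\,(|E|+|T\triangle S|)\qquad\text{for all sets }E.
\]
\end{lemma}

The gain from $\sqrt\tau$ to $\tau$ uses the orthogonality behind the debiased lasso \cite{ZZ,JM}. Since the adversary can influence which sets $T$ we visit, the bound must hold for all of them. The cost of this uniformity depends on the number of mistakes in $T$ rather than on its size.

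\subsection{Assembling the support}

Let $\beta=C_1\tau$, where $C_1=\max\{2C_0,\sqrt{3200(2L+3)C_2}/\alpha\}$, and suppose $\theta_{\min}\ge\beta$. We measure mistakes by
\[
\Phi(T)=\sum_{j\in T\triangle S}\max\{\beta,|\theta_j^*|\}^2 .
\]
A \emph{stage with parameter $s$} is a batched forward--backward step, in the spirit of \cite{Zh}. It performs the following $L$ times: compute the scores, and add to $T$ the $\lceil s\rceil$ outside indices with largest $|\hat d_j|$, or all of them if fewer remain. It then recomputes the scores and keeps those $j\in T$ with $|\hat d_j|\ge\beta/2$.

\begin{lemma}\label{lem:stage}
Let $s_0=4C_0^2\tau/\beta^2$. If $1\le s\le s_0$ and $\Phi(T)\le s\beta^2$, then the stage returns $T'$ with $\Phi(T')\le s\beta^2/2$.
\end{lemma}

We start from $T=\{j:|\theta_{1,j}|\ge\beta/2\}$ and run stages with $s=s_0,s_0/2,\dots$ while $s\ge1$. The output $\hat\theta$ equals the scores on the final set and is zero elsewhere. The algorithm needs a lower bound $\alpha$ and upper bounds $k,\epsilon,\sigma$. It needs no bound on $\|\theta^*\|_2$.

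\section{Lower bounds}

The signal strength in Theorem \ref{thm:opt} is optimal, by standard arguments.

\begin{theorem}\label{thm:it}
Let $\Sigma=I$, $k\le p/2$ and $p$ be large. For a small absolute constant $c$, no estimator recovers $S$ with probability $2/3$ for all adversaries and all $\theta^*$ with $\theta_{\min}\ge c\sigma(\epsilon+\sqrt{\log p/n})$.
\end{theorem}

For the sample size we use the low-degree model \cite{KWB}. Two laws $P,Q$ of the data are \emph{indistinguishable at degree $D$} if
\[
|\E_Pf-\E_Qf|\le o(1)\sqrt{\Var_Qf}
\]
uniformly over polynomials $f$ of degree at most $D$ in the predictors. The coefficients of $f$ may be arbitrary square-integrable functions of the responses.

\begin{theorem}[Informal]\label{thm:ld}
Fix any $\epsilon>0$ and let $D=o(\log^2p)$. Noiseless sparse regression with an $\epsilon$ fraction of outliers can be indistinguishable at degree $D$ from data whose responses are independent of the predictors, in both of these cases:
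\begin{enumerate}
\item[(a)] $n\le k^2$ and $\Sigma=I$;
\item[(b)] $n=o(k^4/D^2)$ and $\Sigma$ satisfies A1, A2 and restricted isometry with constant $o(1)$.
\end{enumerate}
\end{theorem}

Part (a) parallels known bounds \cite{BB,LN}. For part (b), the predictors are linear functions of about $k^2$ latent variables. The outliers make one latent direction look standard Gaussian up to third moments, as in \cite{DKS,DKoS}. They do create a sparse direction of large variance among the predictors. However, finding it is a planted problem like the one behind the hardness of certifying restricted isometry \cite{DKWB}. We show that the two hidden structures remain hidden when observed together.

\paragraph{Concluding remarks.}
Variable selection attains its statistical limit in polynomial time, even with sample sizes at which $\ell_2$ estimation is believed unable to. Its sample cost depends on whether the design is well behaved globally or only on sparse vectors. Our results have three limitations. The algorithms are analyzed for Gaussian data. We do not show that the condition $\theta_{\min}\gtrsim\sigma\sqrt k$ in Theorem \ref{thm:res} is necessary. Finally, Theorem \ref{thm:ld} concerns a restricted class of tests, whose predictions for general algorithms can fail \cite{JV}.

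\appendix
\section{Formal Statements and Proofs of Theorems and Lemmas}\label{app:A}

\subsection{Formal Statement and Proof of Theorem \ref{thm:opt}}

\emph{Assume A3, $\epsilon\le c$ and $n\ge Ck^2\log p$. There are polynomial-time estimators for which the following hold with high probability.}
\begin{enumerate}
\item[(i)] \emph{If $\theta_{\min}\ge C\sigma\tau$, then $\hat\theta$ has the signed support of $\theta^*$ and $\|\hat\theta-\theta^*\|_\infty\le C\sigma\tau$.}
\item[(ii)] \emph{If $n\ge C(k^2\epsilon^{-2}+\epsilon^{-4})\log p$, then $\|\hat\theta-\theta^*\|_\infty\le C\sigma\epsilon$.}
\end{enumerate}

\begin{proof}
Theorem \ref{thm:res} covers $\sigma=0$, so take $\sigma=1$.

(i) For any vector $v$, thresholding at $\beta/2$ gives a set $T$ with
\begin{equation}\label{eq:thr}
\max\{\beta,|\theta_j^*|\}\le2|v_j-\theta^*_j|\qquad(j\in T\triangle S).
\end{equation}
By Lemma \ref{lem:iht}, the initial set therefore has $\Phi\le4C_0^2\tau=s_0\beta^2$. By Lemma \ref{lem:stage}, the final set has $\Phi<\beta^2$, so it equals $S$. Since $\gamma^S=\theta^*$, Lemma \ref{lem:score} with $|E|=1$ bounds each error by $\sqrt{C_2}\tau<\beta$.

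(ii) Now $K\ge\max\{k/\epsilon,\epsilon^{-2}\}$ and $\tau\le2\epsilon$. Fix $j$, let $1_j$ be the coordinate vector, and put $F(m)=\frac12\|m\|_\Sigma^2-m_j$. Let $\nu\ge\sqrt\tau$ be the right side of \eqref{eq:grad}. Start from $m=0$. Let $v$ consist of the $2k'$ largest entries, in absolute value, of $g(\ip mX)-1_j$. Stop if $\|v\|_2\le4\nu$, and otherwise replace $m$ by $m-v$ and repeat. A step changes $F$ by at most
\[
-\|v\|_2^2+\nu\|v\|_2+\tfrac12\|v\|_2^2\le-4\nu^2 .
\]
Since $F\ge-1/(2\alpha)$, there are at most $1/(\alpha\epsilon)$ steps. Every iterate has $F(m)\le0$, hence $\|m\|_2\le2/\alpha$, and has at most $2k'/(\alpha\epsilon)\le B'K$ nonzero entries. So all forms used are admissible.

At termination, any $2k'$ entries of $\Sigma m-1_j$ have norm at most $5\nu$. For $\ell=\ip mX$ and $\ell'=y-\ip{\theta_1}X$ this gives
\[
\Cov(\ell,\ell')=\ip{\Sigma m}{\theta^*-\theta_1}=\theta^*_j-\theta_{1,j}+O(\tau)=O(\sqrt\tau).
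\]
Lemma \ref{lem:unif} gives $|\Delta(\ell,\ell')|\le C/\sqrt K\le C\epsilon$. By \eqref{eq:cov}, $\hat\theta_j=\theta_{1,j}+\widehat C(\ell,\ell')$ has error $O(\epsilon)$.
\end{proof}

\subsection{Formal Statement and Proof of Theorem \ref{thm:res}}

\emph{Let $\epsilon\le c$ and $\lambda=\sqrt{\alpha/k}/32$. Assume either \eqref{eq:RE} and $n\ge Ck^4\log^4p$, with the weights of Lemma \ref{lem:filter}, or A3 and $n\ge Ck^2\log p$, with those of Lemma \ref{lem:sdp}. With high probability,}
\[
\|\theta_0-\theta^*\|_\Sigma\le16\sigma,\qquad\|\theta_0-\theta^*\|_1\le t:=256\sigma\sqrt{k/\alpha}/\kappa .
\]
\emph{If $\theta_{\min}>2t$, the entries of $\theta_0$ exceeding $t$ in absolute value give the signed support.}

\begin{proof}
In both cases $u^T\Sigma_wu\le(2/\alpha)\|u\|_\Sigma^2+\|u\|_1^2/k$ for all $u$. Take $u=\theta_0-\theta^*$. We claim
\[
\frac1n\sum_{i\in G}w_i|\ip{X_i}u|\ge\frac14\|u\|_\Sigma-\frac CK\|u\|_1 .
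\]
If $\|u\|_1\le cK\|u\|_\Sigma$, this follows by scaling from Lemma \ref{lem:basic}(c) and \eqref{eq:mass}. Otherwise the right side is negative. By Cauchy--Schwarz, the same sum over $i\notin G$ is at most $\sqrt{2\epsilon/\alpha}\|u\|_\Sigma+\sqrt{\epsilon/k}\|u\|_1$. Also $\Ec|e|\le\sigma$. For small $\epsilon$ and large $K/\sqrt k$, the loss term of \eqref{eq:lad} at $\theta_0$ thus exceeds its value at $\theta^*$ by at least
\[
\tfrac3{16}\|u\|_\Sigma-\tfrac{\lambda\kappa}4\|u\|_1-2\sigma.
\]
Next, \eqref{eq:RE} and $(1+\kappa/2)(1-\kappa)\le1-\kappa/2$ give
\[
\|\theta_0\|_1-\|\theta^*\|_1\ge\|u_{S^c}\|_1-\|u_S\|_1\ge\tfrac\kappa2\|u\|_1-2\sqrt{k/\alpha}\,\|u\|_\Sigma .
\]
Optimality of $\theta_0$ now yields $\frac18\|u\|_\Sigma+\frac{\lambda\kappa}4\|u\|_1\le2\sigma$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:filter}}

We show by induction that no more weight is removed from $G$ than from its complement. This implies \eqref{eq:mass}. Fix a round and its tensor $U$, and write $|\cdot|=|\cdot|_U$.

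By symmetry, $\ip U{xx^T\otimes zz^T}=\ip U{(x\otimes z)^{\otimes2}}\ge0$. Hence $|M+N|\ge|M|$ for $M,N\succeq0$. Isserlis' formula and Lemma \ref{lem:basic} give
\[
\Ec|XX^T|^2\le3|\Sigma|^2+\delta,\qquad|\Ec XX^T-\Sigma|\le\delta .
\]
The part of $\Sigma_w$ indexed by $G$ is obtained from $\Ec XX^T$ by deleting a fraction at most $2\epsilon$ of the weight. The triangle and Cauchy--Schwarz inequalities give
\[
|\Sigma_w|\ge|\Sigma|-\delta-\sqrt{2\epsilon(3|\Sigma|^2+\delta)}\ge\tfrac34|\Sigma|-2\sqrt\delta .
\]
Thus $|\Sigma|^2\le4|\Sigma_w|^2+15\delta$, and $\frac1n\sum_{i\in G}w_iq_i\le12|\Sigma_w|^2+46\delta$. By \eqref{eq:test} this is less than half of the total score, which completes the induction.

At termination take $U=u^{\otimes4}/\|u\|_1^4$ and put $V=u^T\Sigma_wu$. Then $\En[w\ip Xu^4]\le100(V^2+\delta\|u\|_1^4)$. Splitting $V$ into its clean and corrupted parts,
\[
V\le\|u\|_\Sigma^2+\delta\|u\|_1^2+10\sqrt\epsilon\,(V+\sqrt\delta\|u\|_1^2).
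\]
The claim follows from $10\sqrt\epsilon\le1/2$ and $\delta\le1$.\qed

\subsection{Proof of Lemma \ref{lem:oracle}}

Let $V,V'\le B^2$ be the variances of $\ell,\ell'$. The Gaussian characteristic function and integration by parts give
\[
\E\cos\ell=e^{-V/2},\qquad\E[X\sin\ell]=e^{-V/2}\Cov(X,\ell),\qquad\E[\sin\ell\sin\ell']=e^{-(V+V')/2}\sinh a .
\]
Corruption changes the average of a function bounded by one by at most $2\epsilon$. With Lemma \ref{lem:unif}, this gives $c(\ell)=e^{-V/2}(1+O(\sqrt\tau))$. The bound on $\log c(\ell)$ follows. So does \eqref{eq:cov}, since $\sinh a=a+O(|a|^3)$ for $|a|\le B^2$.

Let $v$ be a unit vector supported on $E$. Lemmas \ref{lem:sdp} and \ref{lem:unif} bound both $\En[w\ip Xv^2]$ and $\Ec\ip Xv^2$ by $C$. Apply Cauchy--Schwarz to the outliers and to the deleted clean weight:
\[
\big|\En[w\ip Xv\sin\ell]-\Ec[\ip Xv\sin\ell]\big|\le C\sqrt\epsilon .
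\]
By Lemma \ref{lem:unif}, the clean average is within $C/\sqrt K$ of its mean. This proves \eqref{eq:grad}.\qed

\subsection{Proof of Lemma \ref{lem:iht}}

Let $\mathsf H(v)=v_J$ keep the $k'$ largest entries of $v$ in absolute value. Comparing entries gives $\|v_{S\setminus J}\|_2^2\le\frac k{k'-k}\|v_{J\setminus S}\|_2^2$. Therefore
\[
\|\mathsf H(v)-\theta^*\|_2\le(1+\alpha/2)\|(v-\theta^*)_{J\cup S}\|_2 .
\]
Start at $\mathsf H(\theta_0)$, whose error is at most $24/\sqrt\alpha$ by Theorem \ref{thm:res}. Iterate $\theta\leftarrow\mathsf H(\theta+g(y-\ip\theta X))$. Since $\|I-\Sigma\|\le1-\alpha$, \eqref{eq:grad} shows that an error $z$ becomes at most $(1-\alpha/2)z+C\sqrt\tau$. For small $\tau$ the forms remain admissible, and $O(\log(1/\tau))$ steps suffice.\qed

\subsection{Proof of Lemma \ref{lem:score}}

Write $\gamma=\gamma^T$ and $r=r_T$. Let $\tilde\gamma$ be $\theta_1$ restricted to $T$, and let $\tilde r=y-\ip{\tilde\gamma}X$. Since $\alpha\|\gamma-\theta^*\|_2^2\le\mathcal E(T)$, we have $\|\tilde\gamma-\gamma\|_2\le C\sqrt\tau$.

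Let $R_{j,T}=X_j-\ip bX$ be the population residual of $X_j$ on the coordinates $T\setminus\{j\}$. Then $\|b\|_2\le1/\sqrt\alpha$, and $V_j=\Var R_{j,T}$ lies in $[\alpha,1]$. Starting from zero, iterate
\[
\tilde b\leftarrow\tilde b+g(X_j-\ip{\tilde b}X)_{T\setminus\{j\}} .
\]
By \eqref{eq:grad}, an error $z$ becomes at most $(1-\alpha)z+C\sqrt\tau$. After $O(\log(1/\tau))$ steps, $\|\tilde b-b\|_2\le C\sqrt\tau$. All these forms are admissible, since $|T|\le k+(2L+1)K$. Put $\tilde R_j=X_j-\ip{\tilde b}X$ and $\hat V_j=-2\log c(\tilde R_j)=V_j+O(\sqrt\tau)$. Define
\[
\hat d_j=\tilde\gamma_j+\widehat C(\tilde R_j,\tilde r)/\hat V_j\quad(j\in T),\qquad\hat d_j=\widehat C(\tilde R_j,\tilde r)\quad(j\notin T).
\]
The residual $r$ is uncorrelated with $X_T$, and $R_{j,T}$ is uncorrelated with $X_{T\setminus\{j\}}$. Expanding, we get
\[
\Cov(\tilde R_j,\tilde r)=(b-\tilde b)^T\Sigma(\gamma-\tilde\gamma)+
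\begin{cases}V_j(\gamma_j-\tilde\gamma_j)&j\in T,\\ d_j&j\notin T.\end{cases}
\]
The first term is $O(\tau)$. The second is $O(\sqrt\tau)$ in both cases, because $d_j=(\Sigma(\theta^*-\gamma))_j$ for $j\notin T$. Lemma \ref{lem:unif} gives $\Delta(\tilde R_j,\tilde r)=\Delta(R_{j,T},r)+O(\tau)$. Hence \eqref{eq:cov} yields
\[
|\hat d_j-d_j|\le C\tau+C|\Delta(R_{j,T},r)| .
\]
Square, sum over $E$, and apply Lemma \ref{lem:sets}.\qed

\subsection{Proof of Lemma \ref{lem:stage}}

Initially $|T\triangle S|\le s\le s_0\le1/\tau\le K$, and $\mathcal E(T)\le\|\theta^*_{S\setminus T}\|_2^2\le s\beta^2\le4C_0^2\tau$. Adding indices cannot increase $\mathcal E$, and $|T\triangle S|\le(2L+1)s$ during the additions. So Lemma \ref{lem:score} applies throughout. By the choice of $C_1$, the score error on any $\lceil s\rceil$ coordinates has norm at most $\nu$, where $\nu^2=\alpha^2s\beta^2/3200$.

Consider a step that adds a set $J$, and let $M=S\setminus T$. Orthogonality gives
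\[
\mathcal E(T)=\sum_{j\in M}\theta_j^*d_j\le\sqrt{\mathcal E(T)/\alpha}\;\|d_M\|_2,
\]
so $\|d_M\|_2^2\ge\alpha\mathcal E(T)$. Since $|M|\le s$, the choice of $J$ gives $\|d_J\|_2\ge\|d_M\|_2-2\nu$. Using $\gamma^T+d_J$ as a competitor and $\Sigma\preceq I$,
\[
\mathcal E(T\cup J)\le\mathcal E(T)-\|d_J\|_2^2\le(1-\alpha/2)\mathcal E(T)+4\nu^2 .
\]
After $L$ steps, $\mathcal E(T)\le\alpha s\beta^2/400+8\nu^2/\alpha$, and so $\|\gamma^T-\theta^*\|_2^2\le s\beta^2/200$.

Apply \eqref{eq:thr} to the final scores on $T$, extended by zero. Every $W\subseteq T'\triangle S$ with $|W|\le\lceil s\rceil$ satisfies
\[
\sum_{j\in W}\max\{\beta,|\theta^*_j|\}^2\le8\big(\|\gamma^T-\theta^*\|_2^2+\nu^2\big)\le s\beta^2/2 .
\]
In particular $|W|\le s/2$. Thus $T'\triangle S$ has no subset of size $\lceil s\rceil$, and we may take $W=T'\triangle S$.\qed

\subsection{Proof of Theorem \ref{thm:it}}

Take noise variance $\sigma^2$ and all nonzero coefficients equal to $b$. Fix $k-1$ support elements and vary the last. Two such models have Kullback--Leibler divergence $b^2/\sigma^2$ per sample. Fano's inequality rules out $b=c\sigma\sqrt{\log p/n}$ for small $c$.

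If $b=\sigma\epsilon/10$, Pinsker's inequality lets us couple two models so that each sample differs with probability at most $\epsilon/10$. By Markov's inequality, the adversary can turn one data set into the other with probability at least $0.9$. The two success probabilities then sum to at most $1.1$. Taking the larger value of $b$ proves the theorem.\qed

\subsection{Formal Statement and Proof of Theorem \ref{thm:ld}}

\emph{Fix $\epsilon\in(0,1/2)$, $\kappa\in(0,1)$ and an integer $a\ge3$. Let $p=k^a$, $k,n\to\infty$ and $1\le D=o(\log^2p)$. In each case below there are laws $P,Q$ that are indistinguishable at degree $D$. Under $Q$, the responses have a density and are independent of the predictors. Under $P$, with probability $1-o(1)$, the data follow our model with $\sigma=0$ and $\theta^*=1_S/\sqrt k$ for a uniformly random $k$-set $S$.}
\begin{enumerate}
\item[(a)] \emph{$n\le k^2$ and $\Sigma=I$.}
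\item[(b)] \emph{$n=o(k^4/D^2)$, $\Sigma$ satisfies A2, and all its principal submatrices of order at most $k^{3/2}$ have eigenvalues $1+o(1)$.}
\end{enumerate}
Any algorithm that recovers $S$ distinguishes $P$ from $Q$: check whether $1_{\hat S}/\sqrt k$ fits half of the samples exactly.

\begin{proof}
Constants here may depend on $\epsilon$ and $\kappa$. Write $\theta=\theta^*$. We prove (b) first.

\emph{A law with three matching moments.} For a large constant $H$ put
\[
\pi_2=\frac{H^{-1}-H^{-3}}6,\quad\pi_1=H^{-1}+2\pi_2,\quad\pi_3=H^{-2}+\pi_1+4\pi_2,\quad\pi_4=\frac{1+\pi_1+\pi_2}{H^2-1}.
\]
Let $\varphi$ be the standard normal density. Draw $(y,\zeta)$ from the normalized mixture
\[
\begin{array}{c|ccccc}
\text{weight}&1&\pi_1&\pi_2&\pi_3&\pi_4\\\hline
\text{density of }y&\varphi&\varphi&\varphi&y^2\varphi&\varphi\\
\zeta&y/H&-y&2y&0&\pm H
\end{array}
\]
where the last sign is uniform. The first component is clean. Choose $H$ so that the others have total probability at most $\epsilon/2$. The identities $H^{-1}-\pi_1+2\pi_2=H^{-3}-\pi_1+8\pi_2=0$ give $\E[\zeta\mid y]=\E[\zeta^3\mid y]=0$. The definitions of $\pi_3,\pi_4$ give $\E[\zeta^2\mid y]=1$.

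Let $h_l$ be the orthonormal Hermite polynomials and $b_l=\E(\E[h_l(\zeta)\mid y])^2$. Then $b_1=b_2=b_3=0$. Also $h_l(\zeta)=\E_\xi(\zeta+\mathrm i\xi)^l/\sqrt{l!}$ for standard normal $\xi$. Since $\zeta$ is sub-Gaussian, $b_l\le B_0^l$ for a constant $B_0$.

\emph{The two laws.} Let $q=\lceil9k^2/(1-\kappa)^2\rceil$. The predictors are $X=A^Tz/\sqrt q$, where $A\in\R^{q\times p}$ is shared by all samples. Under $Q$, the entries of $A$ and of all the $z$'s are independent standard normals. The responses are independent of them and have the marginal above. Under $P$, draw a uniform unit vector $u\in\R^q$ and a standard Gaussian matrix $W$, and set
\[
A=W(I-\theta\theta^T)+H\sqrt q\,u\theta^T,\qquad z=\zeta u+N(0,I-uu^T).
\]
Then $\ip X\theta=H\zeta$, which equals $y$ on the clean component. It differs from $y$ almost surely on the others, so the outliers even have a positive loss gap.

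\emph{The clean covariance.} We have $\Sigma=A^T\Gamma A/q$ with $\Gamma=I-(1-H^{-2})uu^T$, and
\[
\Gamma^{1/2}A/\sqrt q=\Gamma^{1/2}W(I-\theta\theta^T)/\sqrt q+u\theta^T .
\]
Consider all sets $T\supseteq S$ of size at most $2k^{3/2}$. Gaussian singular value bounds and a union bound give, uniformly, $\|W_T^TW_T/q-I\|=o(1)$ and $\|u^TW_T\|_2=o(\sqrt q)$. Hence $\|\Sigma_{TT}-I\|=o(1)$. Given $S$, $u$ and $A_S$, each vector $\Sigma_{SS}^{-1}\Sigma_{Sj}$ with $j\notin S$ is a centered Gaussian. Since $\Gamma^2\preceq\Gamma$, its covariance is at most $\Sigma_{SS}^{-1}/q\preceq2I/q$. Except with probability $pe^{-k/2}$, all these vectors have $\ell_1$ norm at most $2\sqrt2k/\sqrt q\le1-\kappa$.

\emph{Hermite expansion.} We allow all polynomials in $(A,z_1,\dots,z_n)$, and rename $2D$ as $D$. The responses have the same law under $P$ and $Q$, and are independent of $(\theta,u)$. By Cauchy--Schwarz in the multivariate Hermite basis, it suffices to show
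\[
\mathcal N:=\sum_{1\le|\mathbf a|\le D}\E\big(\E_P[h_{\mathbf a}\mid y_1,\dots,y_n]\big)^2=o(1).
\]
Suppose a vector has law $\mu$ along a unit direction $v$ and is independently standard Gaussian on $v^\perp$. Its degree-$l$ Hermite coefficients then form the tensor $(\E_\mu h_l)v^{\otimes l}$. Apply this to the rows of $A$ and to the $z_i$. Take two independent copies of $(\theta,u)$, and write $j=|S\cap S'|$, $t=j/k$ and $s=\ip u{u'}$. Then $\mathcal N$ is the expected sum of the coefficients of $x,\dots,x^D$ in $\Xi(x)\Psi(x)^n$, where
\[
\Psi(x)=1+\sum_{l\ge4}b_l(xs)^l,\qquad
\Xi(x)=(1-x^2t^2)^{-q/2}\exp\Big(H^2q\,\frac{xts-x^2t^2}{1-x^2t^2}\Big).
\]
The second expression is the product of Mehler's formula over the $q$ rows. For a power series $F$, let $[F]$ be the sum of the absolute coefficients through degree $D$.

\emph{The matrix factor.} Replacing $xts-x^2t^2$ by $xt|s|+x^2t^2$ gives a coefficientwise majorant of $\Xi$. For $0<x\le1$ with $xt\le1/2$, the arithmetic--geometric mean inequality and $q=O(k^2)$ yield
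\begin{equation}\label{eq:maj}
[\Xi]\le x^{-D}\exp(qs^2/16+C_3x^2j^2).
\end{equation}
For $j\ge1$ take $x^2=\min\{1,\log p/(12C_3j)\}$. Then $xt=o(1)$ and $C_3x^2j^2\le j\log p/12$. Moreover $D\log(1/x)\le6C_3Dj/\log p\le j\log p/12$ for large $k$. Thus $[\Xi]\le p^{j/6}e^{qs^2/16}$. The overlap equals $j$ with probability at most $(k^2/p)^j\le p^{-j/3}$, independently of $s$. If $j=0$, then $\Xi=1$.

\emph{The sample factor.} A term of degree $l$ in $\Psi^n$ involves at most $l/4$ samples. Hence
\[
[\Psi^n]-1\le\sum_{l=4}^D(2B_0n^{1/4}|s|)^l.
\]
We have $\E s^{2l}\le(2l-1)!!/q^l$. So the $L^2$ norm of this sum is at most $\sum_{l\ge4}(2B_0n^{1/4}\sqrt{2D/q})^l=o(1)$, and $\E e^{qs^2/8}\le2$. Cauchy--Schwarz gives
\[
\mathcal N\le o(1)+O(1)\sum_{j\ge1}p^{-j/6}=o(1).
\]

\emph{Part (a).} Take $y\sim N(0,1)$. Let $\zeta=y$ with probability $1-\epsilon/2$, and $\zeta=-(2/\epsilon-1)y$ otherwise. Put $X=\zeta\theta+N(0,I-\theta\theta^T)$ under $P$, and let $X$ be independent standard Gaussian under $Q$. There is no matrix factor, $s=t$, $b_1=0$ and $b_l\le B_0^l$. Whenever $B_0xt\le1/2$,
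\[
[\Psi^n]\le x^{-D}\exp(2nB_0^2x^2t^2)\le x^{-D}\exp(2B_0^2x^2j^2).
\]
The choice of $x$ following \eqref{eq:maj} again gives $\mathcal N\le\sum_{j\ge1}p^{-j/6}$.
\end{proof}

\section{Auxiliary Lemmas and Proofs}\label{app:B}

These lemmas concern only the clean sample. We assume $n\ge C\log p$.

\begin{lemma}\label{lem:basic}
With high probability:
\begin{enumerate}
\item[(a)] every entry of $\Ec XX^T-\Sigma$ is at most $C/K\le\delta$ in absolute value, and $\Ec|e|\le\sigma$;
\item[(b)] every entry of $(\Ec-\E)X^{\otimes4}$ is at most $\delta$ in absolute value;
\item[(c)] $\Ec\min\{|\ip Xu|,1\}\ge1/2$ whenever $\|u\|_\Sigma=1$ and $\|u\|_1\le cK$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from Bernstein's inequality and Gaussian concentration. Each entry in (b) is a Gaussian polynomial of degree four with variance $O(1/n)$. By hypercontractivity its $L^m$ norm is $O(m^2/\sqrt n)$. Take $m=\lceil6\log p\rceil$ and use a union bound.

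In (c), the population mean exceeds $0.63$. Symmetrization and contraction bound the expected uniform deviation by $O(cK\sqrt{\log p/n})=O(c)$. The bounded differences inequality finishes the proof for small $c$.
\end{proof}

\begin{lemma}\label{lem:unif}
Assume A3 and $\sigma=1$, and fix $B,B'$. With high probability, for all $B'K$-sparse $m,v$ with $\|m\|_2\le B$ and $\|v\|_2\le1$,
\[
\Ec\ip vZ^2\le C,\qquad|(\Ec-\E)\ip vZ\sin\ip mZ|+|(\Ec-\E)\cos\ip mZ|\le C/\sqrt K .
\]
On admissible forms, $\Delta$ is bounded by $C/\sqrt K$ and is $C/\sqrt K$-Lipschitz in the coefficient vectors.
\end{lemma}
\begin{proof}
The entrywise bound of Lemma \ref{lem:basic}(a) also holds for $Z$. It gives the first claim because $\|v\|_1^2\le B'K$. By Cauchy--Schwarz, the empirical and population means of $\ip vZ\sin\ip mZ$ are then $C$-Lipschitz in $(v,m)$ on each pair of supports.

Take $1/K$-nets on all pairs of supports. The logarithm of their total size is at most $C\min\{K,p\}\log(pK)\le CK\log p$. Each summand is sub-Gaussian with a constant parameter. A union bound gives deviation $C\sqrt{K\log p/n}=C/\sqrt K$.

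Apply this with $(2B,4B')$. It bounds the derivative of $m\mapsto(\Ec-\E)\cos\ip mZ$ along the segments needed, and this function vanishes at zero. The remaining claims follow from $2\sin\ell\sin\ell'=\cos(\ell-\ell')-\cos(\ell+\ell')$.
\end{proof}

\begin{lemma}\label{lem:sets}
Assume A3. With high probability, for all sets $T$ and $E$,
\[
\sum_{j\in E}\Delta(R_{j,T},r_T)^2\le C(|E|+|T\triangle S|)/K^2 .
\]
\end{lemma}
\begin{proof}
Fix $T$. The residuals $R_{j,T}$ with $j\notin T$ have covariance at most $I$. Those with $j\in T$ equal $V_j(\Sigma_{TT}^{-1}X_T)_j$ and have covariance at most $I/\alpha$. The two groups are uncorrelated.

For a unit vector $v\in\R^E$, the variable $\sum_jv_j\sin R_{j,T}$ is therefore an odd, $\alpha^{-1/2}$-Lipschitz function of a standard Gaussian vector. It is sub-Gaussian with a constant parameter, and remains so after multiplication by $\sin r_T$. A $1/2$-net of the sphere gives
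\[
\Pr\Big[\sum_{j\in E}\Delta(R_{j,T},r_T)^2>z^2\Big]\le2\cdot5^{|E|}e^{-cnz^2}.
\]
At most $(2p)^l$ pairs $(T,E)$ have $|E|+|T\triangle S|=l$. Take $z^2=Cl\log p/n$ and sum over $l\ge1$.
\end{proof}

\end{document}
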